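# Hölderian error bounds and data-driven confidence regions for stochastic variational inequalities with semialgebraic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound approach to confidence regions for stochastic variational inequalities assumes that the unknown expected-value problem has an error bound, and that its constants are known. We address both assumptions. Suppose that the feasible set, the integrand and the probability density are semialgebraic, that the expected mapping is continuous, and that a solution exists. We prove that a Hölderian error bound always holds, with an exponent depending only on the dimensions and on the number and degrees of the defining polynomials. No monotonicity, uniqueness, differentiability or nondegeneracy is needed. The result follows from an extension of the Hörmander–Łojasiewicz inequality to continuous parametric integrals of globally subanalytic functions. For a compact feasible set and a square integrable envelope, we then construct confidence balls from the sample alone. For each fixed problem they are asymptotically valid, and their radius is within any prescribed factor $1+\eta$ of the radius given by the best error bound. Examples show that the best exponent can be irrational, that the Łojasiewicz gradient inequality can fail, and that the theorem does not extend to Gaussian noise.

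**Keywords:** stochastic variational inequalities; error bounds; Łojasiewicz inequality; confidence regions; sample average approximation; transseries

## 1. Introduction

Let $\mathcal C\subset\mathbb R^n$ be closed and convex, let $\xi$ be a random vector in $\mathbb R^m$, and put $f(x)=\mathbb E[F(x,\xi)]$. The stochastic variational inequality problem (SVIP) asks for $x\in\mathcal C$ with

$$(y-x)^Tf(x)\ge0\qquad\forall\,y\in\mathcal C. \tag{1}$$

Its solution set $S$ is the zero set of the natural residual

$$r(x)=\|x-\Pi_{\mathcal C}(x-f(x))\|.$$

Sample average approximation (SAA) replaces $f$ by $f_N=N^{-1}\sum_{j=1}^N F(\cdot,\xi_j)$, where the $\xi_j$ are independent copies of $\xi$. We write $r_N$ for the corresponding residual.

How far is an SAA solution from $S$? The normal map approach [1,2] answers this question when the true solution is locally unique and regular. Liu and Zhang [3] replaced these conditions by an error bound

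$$\operatorname{dist}(x,S)\le c\,r(x)^\theta, \tag{2}$$

which turns a confidence bound for the residual into a ball containing a solution. Their approach leaves two questions open. Why should (2) hold for a mapping that is only accessible through samples? And how can it be used when $c$ and $\theta$ are unknown?

For deterministic problems the first question has a classical answer. The inequalities of Hörmander [4] and Łojasiewicz [5] give Hölderian error bounds for polynomial and subanalytic systems; see [6,7] for their development in optimization. This theory does not cover (1), because expectation introduces logarithms, even for piecewise polynomial integrands and uniform distributions.

The closest earlier results describe the form of such expectations. They are polynomials in subanalytic functions and their logarithms [8,9], and real powers can be included [10]. In particular they are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$, a fact used in stochastic optimization by Bolte, Le and Pauwels [11]. On a compact set, definability gives $\operatorname{dist}(x,S)\le\omega(r(x))$ for some function $\omega$ tending to zero [12]. It gives no rate, since $\mathbb R_{\rm an,exp}$ contains $e^{-1/t}$ and all its iterates. Growth estimates for log-analytic functions [13] do not settle the matter either, because solving an equation inverts the logarithm. For example, $y(1+x\log y)$ vanishes along $y=e^{-1/x}$. To our knowledge, no general Hölderian error bound for these expectations was known.

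We answer both questions in three steps.

**Step 1.** We prove a Łojasiewicz inequality for continuous functions of the above form, with one exponent for a whole family (Theorem 3.1). Exponentially small terms do occur. We show that they can be deleted from an approximate solution to produce an exact one.

**Step 2.** We deduce that every solvable SVIP with semialgebraic data and continuous $f$ satisfies (2) on bounded sets. The exponent depends only on the dimensions and the algebraic complexity of the data (Theorem 3.2). The existence of the bound also extends to beta, Dirichlet, Pareto, Student and boundedly truncated normal distributions.

**Step 3.** For compact $\mathcal C$ and a square integrable envelope, we estimate the *best* error bound from the sample, with relative error tending to zero (Theorem 4.1). This yields asymptotic confidence balls that require neither $c$ nor $\theta$.

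Several tools are borrowed. Truncating logarithmic-exponential series to isolate a scale of growth goes back to van den Dries, Macintyre and Marker [14]. Power-logarithmic expansions after resolution of singularities are standard in the theory of [8–10]. Section 4 uses sample level sets, as in [15], and compares several scales to handle an unknown rate, as in [16].

Section 2 collects the background. Section 3 proves the error bounds, Section 4 constructs the confidence regions, and Section 5 gives examples that delimit the results.

## 2. Preliminaries

### 2.1. The class of problems

Throughout, *subanalytic* means globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. This includes all semialgebraic sets and functions. *Definable* refers to $\mathbb R_{\rm an,exp}$, which is o-minimal [17]. We use the standard consequences of o-minimality from [18,12]: cell decomposition, Hardt triviality, piecewise smoothness and monotonicity, and finiteness of the VC dimension. For a set $X$ in a product space, $X_p$ is its fibre over $p$.

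**Definition 2.1** ([10]). A function $h$ on a subanalytic set is *power-constructible* if it is a finite sum

$$h=\sum_j c_j\prod_{i=1}^M a_i^{\lambda_{ji}}(\log a_i)^{\alpha_{ji}}, \tag{3}$$

where the $a_i$ are positive subanalytic functions, $c_j,\lambda_{ji}\in\mathbb R$ and $\alpha_{ji}\in\mathbb N_0$. A mapping is power-constructible if its components are.

These functions are definable and form an algebra that contains all subanalytic functions.

**Lemma 2.1** ([10, Theorem 2.4]; see also [9]). *If $h$ is power-constructible on $X\times\mathbb R^m$, there is a power-constructible function on $X$ that equals $\int h(x,\xi)\,d\xi$ at every $x$ for which $h(x,\cdot)$ is integrable.*

**Assumption 2.1.**

(a) $\mathcal C$ is closed, convex and subanalytic.

(b) $F$ is power-constructible, and $\xi$ has a power-constructible density $\varrho$.

(c) $F(x,\xi)$ is integrable for each $x\in\mathcal C$, $f$ is continuous on $\mathcal C$, and $S\neq\emptyset$.

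The integrand may be discontinuous, so indicator functions and subanalytic selections of subgradients are allowed. Condition (b) covers uniform distributions on bounded semialgebraic sets, as well as beta, Dirichlet, Pareto and Student distributions. It also covers normal distributions truncated to bounded semialgebraic sets. Subanalytic images of these laws, such as finitely supported laws, are included by absorbing the transformation into $F$.

### 2.2. Logarithmic-exponential series

Let $\mathbb T$ be the ordered field of logarithmic-exponential series, or transseries. It contains $\mathbb R$ and an ordered multiplicative group $\mathfrak M$ of positive elements, called monomials. Its elements are formal sums $\sum a_{\mathfrak m}\mathfrak m$ with real coefficients and reverse well-ordered support. Every nonzero element has the form $c\,\mathfrak m(1+\epsilon)$, where $c\in\mathbb R\setminus\{0\}$, $\mathfrak m$ is the largest monomial of its support, and $\epsilon$ is infinitesimal.

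We need the following facts; see [14,19] and [20, Appendix A].

**(T1)** $\mathbb T$ is an elementary extension of $\mathbb R_{\rm an,exp}$. Thus definable sets and functions extend to $\mathbb T$, and first-order statements about them have the same truth value in both fields.

**(T2)** Restricted analytic functions are evaluated by Taylor expansion about the nearest real point. The logarithm maps $\mathfrak M$ onto the set of series whose monomials all exceed $1$.

**(T3)** Retaining only the terms in an upward closed set of monomials gives another element of $\mathbb T$. The support of each element is bounded below in $\mathfrak M$, because each element has finite exponential depth.

We also use [17, Corollary 2.15]. It states that every subanalytic function is given piecewise by finitely many compositions of field operations, roots and restricted analytic functions.

## 3. Error bounds

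Consider subanalytic sets $X\subset\mathbb R^l\times\mathbb R^n$ and $A\subset\mathbb R^l\times\mathbb R^n\times\mathbb R^q$, and a power-constructible mapping $g:X\to\mathbb R^q$. For a parameter $p\in\mathbb R^l$, put

$$Z_p=\{x\in X_p:(x,g_p(x))\in A_p\},\qquad r_p(x)=\operatorname{dist}\big((x,g_p(x)),A_p\big).$$

Call $p$ *admissible* if $X_p$ and $A_p$ are closed, $g_p$ is continuous on $X_p$, and $Z_p\ne\emptyset$. Continuity in $p$ is not required.

**Theorem 3.1.** *There is $\theta_0>0$ with the following property. For every $\theta\in(0,\theta_0]$ and every admissible $p$, there is $c$ such that*

$$\operatorname{dist}(x,Z_p)\le c\,(1+\|x\|)^2\,r_p(x)^\theta\qquad\forall\,x\in X_p. \tag{4}$$

We first show that $g_p$ is Hölder continuous, with exponents independent of $p$. We then prove the theorem by truncation in $\mathbb T$.

### 3.1. Hölder continuity in families

The first lemma is a parametric form of resolution of singularities. Components of a manifold may have different dimensions.

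**Lemma 3.1.** *Let $W\subset\mathbb R^l\times(0,1)^M$ be subanalytic. There is an integer $L\ge1$ such that, for every $p$, one can find a real analytic manifold $\mathcal M$, a compact set $Q\subset\mathcal M$ and an analytic map $\varphi:\mathcal M\to\operatorname{cl}W_p$ satisfying:*

(i) *$W_p\subset\varphi(Q)$;*

(ii) *at each point of $Q$ there are centred analytic coordinates in which every $\varphi_i$ and $1-\varphi_i$ is a monomial of degree at most $L$ times a nonvanishing analytic function.*

**Proof.** We prove the assertion for $p$ in a subanalytic set $P$, by induction on $e=\dim P$. Let

$$V=\{(p,w):p\in P,\ w\in\operatorname{cl}W_p\}.$$

By Hardt triviality, $P$ splits into finitely many cells over each of which $V$ is relatively closed. Treating the cells separately and reparametrizing, we may assume that $P=(0,1)^e$. The fibre of the compact set $\operatorname{cl}V$ over each $p\in P$ is then $\operatorname{cl}W_p$.

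By the uniformization theorem [21, Theorem 0.1], $\operatorname{cl}V$ is the image of a compact analytic manifold under an analytic map $(\pi,\varphi)$. Discard the components on which $\prod_i\varphi_i(1-\varphi_i)$ vanishes identically, since their images miss $W$. On the remaining components, apply local resolution [21, Theorem 4.4] to this product. We obtain finitely many analytic maps

$$(\pi,\varphi):(-2,2)^d\to\operatorname{cl}V$$

with two properties. The images of $[-1,1]^d$ cover the part of $W$ over $P$. Moreover, every $\varphi_i$ and $1-\varphi_i$ is a monomial times a nonvanishing function. Let $L$ bound the degrees of these monomials.

For each map and each $I\subset\{1,\dots,d\}$, consider the critical points in $[-1,1]^d$ of the restriction of $\pi$ to $\{u_k=0,\ k\in I\}$. They form a compact semianalytic set. The union $P'$ of their images is subanalytic, and it is null by Sard's theorem. Hence $\dim P'<e$, with $P'$ empty when $e=0$. The induction hypothesis handles $p\in P\cap P'$.

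Let $p\in P\setminus P'$. Take $u^0\in[-1,1]^d$ with $\pi(u^0)=p$, and let $I=\{k:u^0_k=0\}$. The differentials of $\pi_1,\dots,\pi_e$ and of the $u_k$, $k\in I$, are independent at $u^0$. Thus $\pi^{-1}(p)$ is a manifold near $u^0$, and these $u_k$ form part of a coordinate system on it. The other $u_k$ do not vanish at $u^0$, so (ii) holds there. Let $Q$ be the disjoint union of the sets $\pi^{-1}(p)\cap[-1,1]^d$, and let $\mathcal M$ be a small neighbourhood of $Q$ in the disjoint union of the fibres. ∎

**Lemma 3.2.** *Let $h$ be power-constructible on a subanalytic set $Y$ with parameter $p$, and let $s,t:Y\to(0,1]$ be subanalytic. There are $\beta,\kappa>0$, independent of $p$, with the following property. Suppose that, for every $\eta>0$, the function $h$ is bounded on $Y_p\cap\{t\ge\eta\}$ and tends to zero uniformly there as $s\to0$. Then $|h|\le c\,s^\beta t^{-\kappa}$ on $Y_p$ for some $c$.*

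**Proof.** Write $h$ as in (3), with $s$ and $t$ included among the $a_i$. Put $w_i=a_i/(1+a_i)$. Then $h,s,t$ become continuous functions of $w\in(0,1)^M$. Let $W_p$ be the closure in $(0,1)^M$ of the image of $Y_p$. The family $W$ is subanalytic, and the hypothesis on $h$ passes to $W_p$ by continuity.

Apply Lemma 3.1. By compactness, it suffices to prove the estimate near one point of $Q$, in the coordinates $u\in\mathbb R^d$ of (ii). Points with all coordinates nonzero are dense and are mapped into $W_p$. By continuity and changes of sign, we may therefore work in the positive orthant.

There each $a_i$ equals $u^{\gamma_i}$ times an analytic function that is positive near $0$. Here $\gamma_i\in\mathbb Z^d$ has entries in $[-L,L]$. Substitution in (3) gives a finite sum

$$h\circ\varphi=\sum_j u^{\mu_j}(\log u)^{\nu_j}b_j(u), \tag{5}$$

in multi-index notation, with $b_j$ analytic near $0$. The entries of the $\mu_j$ lie in a finite set $\Lambda\subset\mathbb R$ that depends only on $L$ and the exponents in (3).

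Merge terms with equal $\nu_j$ and with $\mu_j$ congruent modulo $\mathbb Z^d$, by factoring out the componentwise smallest exponent. Delete zero terms, and extract from each $b_j$ the highest power of each coordinate that divides it. After this normalization:

- the pairs $(\mu_j\bmod\mathbb Z^d,\nu_j)$ are distinct;
- no $b_j$ vanishes identically on a coordinate hyperplane;
- all entries of the $\mu_j$ lie in $\Lambda+\mathbb N_0$.

The set $\Lambda+\mathbb N_0$ has a lower bound $-\kappa_0\le0$ and a least positive element $\beta_0$. Neither depends on $p$. If no terms remain, there is nothing to prove.

We note that a nonempty sum of the form (5), with distinct pairs and nonzero germs $b_j$, cannot vanish identically. If it did, analytic continuation around the coordinate hyperplanes would give

$$\sum_j e^{2\pi\mathrm i\,z\cdot\mu_j}\,u^{\mu_j}(\log u+2\pi\mathrm i z)^{\nu_j}b_j(u)=0\qquad\forall\,z\in\mathbb Z^d.$$

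For fixed $u$, these exponential polynomials in $z$ are linearly independent. Thus every $b_j(u)$ would vanish.

Up to positive analytic factors, write $s=u^\sigma$ and $t=u^{\sigma'}$. Since $s,t\le1$, the entries of $\sigma$ and $\sigma'$ lie in $\{0,\dots,L\}$.

Fix $k$ with $\sigma'_k=0$. Let $\mu=\min_j\mu_{jk}$, and let $\nu$ be the largest $\nu_{jk}$ among the terms attaining this minimum. Keeping the other coordinates $u'$ fixed and letting $u_k\downarrow0$, we obtain

$$h\circ\varphi=u_k^\mu(\log u_k)^\nu\big(B(u')+o(1)\big).$$

The coefficient $B$ is a nonempty sum of the form (5) in $u'$, with distinct pairs and nonzero analytic coefficients. We can therefore choose $u'$ with $B(u')\ne0$.

Along this path $t$ is bounded away from zero, so $h$ is bounded. It follows that $\mu>0$ or $\mu=\nu=0$. Hence every $j$ satisfies $\mu_{jk}>0$ or $\mu_{jk}=\nu_{jk}=0$. If also $\sigma_k>0$, then $s\to0$ along the path. In that case $h\to0$, and so $\mu_{jk}\ge\beta_0$ for every $j$.

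Set $\beta=\beta_0/(2L)$ and $\kappa=\kappa_0+\beta_0$. For all $j$ and $k$,

$$u_k^{\mu_{jk}}|\log u_k|^{\nu_{jk}}=O\big(u_k^{\beta\sigma_k-\kappa\sigma'_k}\big)\qquad(u_k\downarrow0).$$

When $\sigma'_k=0$, this follows from the preceding paragraph. When $\sigma'_k\ge1$, it follows from $\beta\sigma_k-\kappa\sigma'_k<-\kappa_0$. Multiplying over $k$ and summing over $j$ proves the estimate. ∎

**Proposition 3.1.** *There are $\beta,\kappa>0$ such that, whenever $X_p$ is closed and $g_p$ is continuous, some $c$ satisfies*

$$\|g_p(x)-g_p(y)\|\le c\,(1+\|x\|+\|y\|)^\kappa\|x-y\|^\beta\qquad\forall\,x,y\in X_p. \tag{6}$$

**Proof.** Apply Lemma 3.2 to the components of $g_p(x)-g_p(y)$ on $\{x\ne y\}$, with

$$s=\min\{1,\|x-y\|\},\qquad t=(1+\|x\|+\|y\|)^{-1}.$$

Its hypothesis holds by uniform continuity on compact sets. Take the smallest $\beta$ and the largest $\kappa$ over the components. ∎

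### 3.2. From approximate to exact solutions

Fix $\tau\in\mathbb T$ larger than every real number, and define

$$\mathcal O=\{a:|a|\le\tau^k\text{ for some }k\in\mathbb N\},\qquad \mathcal I=\{a:|a|\le\tau^{-k}\text{ for all }k\in\mathbb N\}.$$

The set $\mathcal O$ is a ring, and $\mathcal I$ is an ideal of $\mathcal O$ whose positive elements are closed under positive real powers. The monomials in $\mathcal O\setminus\mathcal I$ form a group $\mathfrak M_\tau$. Let $\mathbb K$ be the set of series supported in $\mathfrak M_\tau$.

**Lemma 3.3.** *We have $\mathcal O=\mathbb K+\mathcal I$ and $\mathbb K\cap\mathcal I=\{0\}$. At any point of its domain with coordinates in $\mathbb K$, a power-constructible function takes a value in $\mathbb K$.*

**Proof.** A nonzero series has the size of its leading monomial, up to a real factor. Hence $\mathbb K\setminus\{0\}\subset\mathcal O\setminus\mathcal I$. Given $a\in\mathcal O$, delete the terms whose monomials lie in $\mathcal I$. By (T3), the result $a'$ lies in $\mathbb K$, and $a-a'\in\mathcal I$.

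Since $\mathfrak M_\tau$ is a group, $\mathbb K$ is a ring. For the same reason, (T2) shows that $\mathbb K$ is closed under restricted analytic functions.

Write a positive element of $\mathbb K$ as $c\,\mathfrak m(1+\epsilon)$. Then $\mathfrak m\in\mathfrak M_\tau$ and $\epsilon\in\mathbb K$. For real $\lambda$, (T2) shows that $\mathfrak m^\lambda$ is a monomial, and it lies in $\mathfrak M_\tau$. Thus $\mathbb K$ is closed under real powers of positive elements, including reciprocals and roots. By the description of subanalytic functions in Section 2.2, it is closed under all subanalytic functions.

It remains to treat logarithms. We have $|\log\mathfrak m|\le k\log\tau$ for some $k\in\mathbb N$. The monomials of $\log\mathfrak m$ are therefore smaller than $\tau$, and they exceed $1$ by (T2). Consequently $\log\mathfrak m\in\mathbb K$, and

$$\log c+\log\mathfrak m+\log(1+\epsilon)\in\mathbb K.$$

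The conclusion follows from (3). ∎

The field $\mathbb K$ is not closed under exponentiation. This is where the proof distinguishes power-constructible functions from general definable ones.

**Proof of Theorem 3.1.** For $\lambda>0$, consider the following statement.

> $(H_\lambda)$ For every admissible $p$ there is $t_0\ge1$ such that, for all $t\ge t_0$ and $x\in X_p$, the conditions $\|x\|\le t$ and $\operatorname{dist}(x,Z_p)\ge1/t$ imply $r_p(x)\ge t^{-\lambda}$.

Suppose that $(H_\lambda)$ fails for every $\lambda>0$. This is a first-order statement in $\mathbb R_{\rm an,exp}$, so it also holds in $\mathbb T$. Proposition 3.1, with its fixed real exponents, holds in $\mathbb T$ as well.

Choose $\lambda\in\mathbb T$ larger than every real number. Let $p\in\mathbb T^l$ be an admissible parameter that witnesses the failure of $(H_\lambda)$, and let $c\in\mathbb T$, $c>0$, be its constant in (6). By (T3), there is an infinite $t_0\ge c$ such that all monomials in the coordinates of $p$ lie in $[1/t_0,t_0]$. By the choice of $p$, there are $\tau\ge t_0$ and $x\in X_p$ with

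$$\|x\|\le\tau,\qquad \operatorname{dist}(x,Z_p)\ge1/\tau,\qquad r_p(x)<\tau^{-\lambda}. \tag{7}$$

Form $\mathcal O,\mathcal I,\mathbb K$ using this $\tau$. Then $p\in\mathbb K^l$, $c\in\mathcal O$ and $r_p(x)\in\mathcal I$. By Lemma 3.3, there is $x'\in\mathbb K^n$ with $\|x-x'\|\in\mathcal I$. We show that $x'\in Z_p$.

First, $\operatorname{dist}(x',X_p)\le\|x-x'\|$, so this distance lies in $\mathcal I$. It is the value of a subanalytic function at $(p,x')$, so it also lies in $\mathbb K$. Hence it is zero. Since $X_p$ is closed, $x'\in X_p$.

Next, (6) gives $\|g_p(x)-g_p(x')\|\in\mathcal I$. Distance functions are Lipschitz with constant one, and therefore $r_p(x')\in\mathcal I$. On the other hand, Lemma 3.3 gives $g_p(x')\in\mathbb K^q$. Applied to the subanalytic distance function of $A_p$, it then gives $r_p(x')\in\mathbb K$. Thus $r_p(x')=0$. Since $A_p$ is closed, $x'\in Z_p$.

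It follows that $\operatorname{dist}(x,Z_p)\in\mathcal I$, which contradicts (7).

Hence $(H_\lambda)$ holds for some real $\lambda$, and then for every larger real $\lambda$. Put $\theta=1/\lambda$. Given an admissible real $p$ and $x\in X_p$ with $\delta=\operatorname{dist}(x,Z_p)>0$, take $t=\max\{t_0,\|x\|,1/\delta\}$. Then $t\,r_p(x)^\theta\ge1$, and so

$$\delta\le\max\{t_0\delta,\ \|x\|\delta,\ 1\}\,r_p(x)^\theta.$$

Finally, $\delta\le\|x\|+\|z\|$ for any fixed $z\in Z_p$. This proves (4). ∎

### 3.3. Stochastic variational inequalities

We say that the data have *complexity at most $D$* if $\mathcal C$, the graph of $F$ and the graph of $\varrho$ are each Boolean combinations of at most $D$ polynomial inequalities of degree at most $D$.

**Theorem 3.2.** *Under Assumption 2.1, there are $c,\theta>0$ such that*

$$\operatorname{dist}(x,S)\le c\,(1+\|x\|)^2\,r(x)^\theta\qquad\forall\,x\in\mathcal C. \tag{8}$$

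*If the data have complexity at most $D$, then $\theta$ can be chosen to depend only on $n$, $m$ and $D$.*

**Proof.** By Lemma 2.1, $f$ is power-constructible. Let $N_{\mathcal C}$ denote the normal cone, and take

$$X=\mathcal C,\qquad g=f,\qquad A=\{(y,v):y\in\mathcal C,\ -v\in N_{\mathcal C}(y)\}.$$

The set $A$ is closed and subanalytic, and $Z=S$. For $y=\Pi_{\mathcal C}(x-f(x))$, we have $(y,f(x)+y-x)\in A$. Therefore

$$\operatorname{dist}\big((x,f(x)),A\big)\le\sqrt2\,r(x),$$

and Theorem 3.1 gives (8).

For the second assertion, there are only finitely many types of Boolean combination. For each type, let $p$ be the vector of polynomial coefficients. Restrict $p$ to the semialgebraic set on which the formulas define a closed convex set and the graphs of two functions on the required domains. The integrand $F_p(x,\xi)\varrho_p(\xi)$ is then jointly semialgebraic in $(p,x,\xi)$. Lemma 2.1 supplies one power-constructible $g$ with $g_p=f_p$ for every parameter satisfying Assumption 2.1. Apply Theorem 3.1 and take the smallest exponent over the finitely many types. ∎

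The constant $c$ depends on the problem, and the proof does not give a formula for $\theta$. Other residuals and models correspond to other choices of $A$.

**Corollary 3.1.** *Let $X$ be closed and subanalytic. Suppose that the functions below are continuous and power-constructible on $X$, and that $Z\ne\emptyset$. In each case there are $c,\theta>0$ for which the stated inequality holds on $X$.*

(i) *If $Z=\{x\in X:0\le G(x)\perp H(x)\ge0\}$, then*

$$\operatorname{dist}(x,Z)\le c(1+\|x\|)^2\,\|\min\{G(x),H(x)\}\|^\theta.$$

(ii) *If $Z$ and $v$ are the solution set and optimal value of $\min\{g_0(x):x\in X,\ g_i(x)\le0,\ 1\le i\le q\}$, then*

$$\operatorname{dist}(x,Z)\le c(1+\|x\|)^2\Big((g_0(x)-v)_++\sum_{i=1}^q g_i(x)_+\Big)^\theta.$$

(iii) *If $X$ is compact and $h$ vanishes on $Z=g^{-1}(0)$, then $|h|\le c|g|^\theta$.*

**Proof.** For (i), take $A=\mathbb R^n\times\{(a,b):0\le a\perp b\ge0\}$. Subtracting $\min\{a,b\}$ from both $a$ and $b$ produces a complementary pair. For (ii), take $A=\mathbb R^n\times(-\infty,v]\times(-\infty,0]^q$. For (iii), take $A=\mathbb R^n\times\{0\}$ and apply Proposition 3.1 to $h$. ∎

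When the expectations are continuous and the data are as in Assumption 2.1(b), part (ii) covers expected residual minimization and programs with expectation or chance constraints. No constraint qualification is needed.

## 4. Confidence regions

**Assumption 4.1.** Assumption 2.1 holds, $\mathcal C$ is compact, $S\ne\mathcal C$, and $\mathbb E\sup_{x\in\mathcal C}\|F(x,\xi)\|^2<\infty$.

The excluded case $S=\mathcal C$ is trivial, since every feasible point is then a solution.

Put $\Delta_N=\sup_{x\in\mathcal C}\|f_N(x)-f(x)\|$. This supremum and those below are definable functions of their arguments, and hence measurable. The components of $F(x,\cdot)$ form VC-subgraph classes, by o-minimality; this observation is also used for SAA in [22]. The maximal inequality [23, Theorem 2.14.1] and nonexpansiveness of the projection give

$$\mathbb E\Delta_N=O(N^{-1/2}),\qquad \sup_{x\in\mathcal C}|r_N(x)-r(x)|\le\Delta_N. \tag{9}$$

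By Theorem 3.2, all SAA solutions therefore lie within $O_P(N^{-\theta/2})$ of $S$. To obtain a confidence region, we must still estimate the radius.

### 4.1. The best error bound

Define

$$\omega(\varepsilon)=\max\{\operatorname{dist}(x,S):x\in\mathcal C,\ r(x)\le\varepsilon\}.$$

This is the smallest radius that the information $r(x)\le\varepsilon$ can guarantee. In particular, $\omega(\varepsilon)\le c\varepsilon^\theta$ for every pair of constants valid in (2).

**Lemma 4.1.** *Under Assumption 4.1, the function $\psi(u)=-\log\omega(e^{-u})$ is twice continuously differentiable for large $u$. As $u\to\infty$,*

$$\psi'(u)\to\theta_*\in(0,\infty),\qquad u\,\psi''(u)\to0.$$

**Proof.** Theorem 3.2 gives $\omega(\varepsilon)\le c\varepsilon^\theta$. By Proposition 3.1, $r$ is Hölder continuous on $\mathcal C$, so $r(x)\le c'\operatorname{dist}(x,S)^\beta$ for some $c',\beta>0$. Since $\mathcal C$ is connected and $S\ne\mathcal C$, the function $r$ takes every sufficiently small positive value. Hence $\omega(\varepsilon)\ge(\varepsilon/c')^{1/\beta}$ for small $\varepsilon$.

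The function $\psi$ is definable. It is therefore eventually $C^2$, with $\psi'$ and $|\psi''|$ monotone and $\psi''$ of constant sign. The limit of $\psi'$ equals that of $\psi(u)/u$, and so lies in $[\theta,1/\beta]$. Thus $|\psi''|$ is integrable at infinity and eventually nonincreasing. It follows that

$$\tfrac u2|\psi''(u)|\le|\psi'(u)-\psi'(u/2)|\to0.\qquad∎$$

### 4.2. A radius computed from the sample

Let $\varepsilon_N>0$ be a possibly random bound for the residual. Put $K_N=\log N$, and define

$$S_N(a)=\{x\in\mathcal C:r_N(x)\le a\},\qquad h_N(a)=\sup_{x\in S_N(a)}\operatorname{dist}\big(x,S_N(\sqrt{K_N}\,\varepsilon_N)\big).$$

The function $h_N$ estimates $\omega$ at levels well above the sampling noise. We extrapolate from two such levels back to $\varepsilon_N$:

$$R_N=\frac{h_N(K_N\varepsilon_N)^2}{h_N(K_N^2\varepsilon_N)}. \tag{10}$$

If (10) is undefined, set $R_N=\operatorname{diam}\mathcal C$.

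**Theorem 4.1.** *Let Assumption 4.1 hold. Suppose that $1/\varepsilon_N=O_P(\sqrt N)$ and that $\varepsilon_N=O_P(N^{-\gamma})$ for some $\gamma>0$. Then*

$$R_N/\omega(\varepsilon_N)\to1\quad\text{in probability}.$$

*If random points $x_N\in\mathcal C$ satisfy $\liminf_N\operatorname{Prob}\{r(x_N)\le\varepsilon_N\}\ge1-\alpha$, then for every $\eta>0$,*

$$\liminf_{N\to\infty}\operatorname{Prob}\{\operatorname{dist}(x_N,S)\le(1+\eta)R_N\}\ge1-\alpha. \tag{11}$$

**Proof.** Write $K=K_N$, $\varepsilon=\varepsilon_N$ and $b=\sqrt K\varepsilon$. By (9), with probability tending to one we have $\Delta_N\le b$ and $\varepsilon\le N^{-\gamma/2}$. We work on this event, on which the following estimates are uniform.

Let $S(a)=\{x\in\mathcal C:r(x)\le a\}$. For $a\in\{K\varepsilon,K^2\varepsilon\}$,

$$S\subset S_N(b)\subset S(2b),\qquad S(a-b)\subset S_N(a)\subset S(a+b).$$

The first two inclusions give

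$$\operatorname{dist}(x,S)-\omega(2b)\le\operatorname{dist}(x,S_N(b))\le\operatorname{dist}(x,S).$$

The last two then give

$$\omega(a-b)-\omega(2b)\le h_N(a)\le\omega(a+b).$$

Here $a\to0$ and $b/a\to0$. Since $\psi'\to\theta_*\in(0,\infty)$, we have $\omega(a\pm b)/\omega(a)\to1$ and $\omega(2b)/\omega(a)\to0$. Thus $h_N(a)/\omega(a)\to1$ at both levels.

Put $u=\log(1/\varepsilon)$ and $v=\log K$. For some $\bar u\in(u-2v,u)$,

$$\log\frac{\omega(K\varepsilon)^2}{\omega(K^2\varepsilon)\,\omega(\varepsilon)}=\psi(u)-2\psi(u-v)+\psi(u-2v)=v^2\psi''(\bar u).$$

This tends to zero by Lemma 4.1, because $u\ge(\gamma/2)\log N$ and $v=\log\log N$. The first assertion follows. The second holds because $r(x_N)\le\varepsilon_N$ implies $\operatorname{dist}(x_N,S)\le\omega(\varepsilon_N)$. ∎

Any valid residual bound of the stated size can be used, whether it comes from a central limit theorem, empirical likelihood or large deviations. Here is an elementary choice that uses a second sample, as in [3].

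**Corollary 4.1.** *Let Assumption 4.1 hold and let $\alpha\in(0,1)$. Let $x_N\in\mathcal C$ be a measurable function of the first sample with $r_N(x_N)=O_P(N^{-1/2})$, for example an SAA solution. From an independent sample $\xi'_1,\dots,\xi'_N$, form the residual $r'_N$ and*

$$V_N=\frac1N\sum_{j=1}^N\|F(x_N,\xi'_j)\|^2,\qquad \varepsilon_N=r'_N(x_N)+\sqrt{\frac{V_N+1}{\alpha N}}.$$

*Then (11) holds, $R_N/\omega(\varepsilon_N)\to1$ in probability, and $R_N=O_P(N^{-\theta/2})$, with $\theta$ as in Theorem 3.2.*

**Proof.** Put $v(x)=\mathbb E\|F(x,\xi)\|^2$. Conditionally on $x_N$, Chebyshev's inequality and nonexpansiveness give

$$r(x_N)\le r'_N(x_N)+\sqrt{v(x_N)/(\alpha N)}$$

with probability at least $1-\alpha$. The terms of $V_N$ are conditionally independent and dominated by a fixed integrable envelope. Truncating this envelope and applying Chebyshev's inequality again shows that $V_N-v(x_N)\to0$ in probability. Hence $\liminf_N\operatorname{Prob}\{r(x_N)\le\varepsilon_N\}\ge1-\alpha$.

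Clearly $\varepsilon_N\ge N^{-1/2}$, while (9) for the two samples gives $\varepsilon_N=O_P(N^{-1/2})$. Theorems 4.1 and 3.2 now apply. ∎

The coverage in (11) is asymptotic for each fixed problem; we do not claim uniformity over problems. Evaluating $h_N$ is in general a global optimization problem.

## 5. Examples

Let $U,V$ be independent and uniform on $[0,1]$. Their product has density $-\log s$, so for $|t|\le1$,

$$\ell(t):=-t^2\log|t|=\mathbb E\big[2(|t|-UV)_+-\tfrac32t^2\big].$$

Using independent copies for different factors, we can write any polynomial in $x,y,\ell(x),\ell(y)$ as the expectation of a Lipschitz, piecewise polynomial integrand under a uniform distribution.

For compact deterministic semialgebraic problems, $\omega$ has a Puiseux expansion, so the best exponent is rational. Our first example shows that this fails for expectations.

**Example 5.1 (A continuum of best exponents).** Let $\mathcal C=[0,1]^2$ and $1<\lambda<4/3$. Take $f=(g,g)$, where

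$$g(x,y)=\big(\lambda y^2\ell(x)-x^2\ell(y)\big)^2+x^4y^5=x^4y^4\big((\log y-\lambda\log x)^2+y\big).$$

Put $\delta=\min\{x,y\}$. Then $\min\{\delta,g\}\le r\le\sqrt2\,g$. Hence $S=\{\delta=0\}$, and the distance to $S$ is $\delta$.

If $|\log y-\lambda\log x|\ge1$, then $g\ge\delta^8\ge\delta^{5+4/\lambda}$. Otherwise $x^\lambda>y/e$, and $g\ge e^{-4}\delta^{5+4/\lambda}$. Along $y=x^\lambda$, we have exactly $g=\delta^{5+4/\lambda}$.

The best exponent is therefore $\lambda/(4+5\lambda)$. As one coefficient varies, it takes every real value in $(1/9,1/8)$.

Error bounds are often derived from the Łojasiewicz gradient inequality. The next example shows that Theorem 3.1 cannot be obtained in that way.

**Example 5.2 (Failure of the gradient inequality).** On $[-1,1]^2$, consider the $C^1$ expected loss

$$\phi(x,y)=\big(y^2-x\ell(y)\big)^2=y^4(1+x\log|y|)^2.$$

Its minimum value is zero and is attained at the origin. Along $y=e^{-1/x-1/2}$ with $x\downarrow0$, direct differentiation gives

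$$\phi=\tfrac14x^2y^4,\qquad \partial_y\phi=0,\qquad \partial_x\phi=(1+x/2)\,y^4.$$

Thus $\|\nabla\phi\|/\phi^\vartheta\to0$ for every $\vartheta<1$, and no gradient inequality with such an exponent holds at the origin. Moreover, the zero set contains the branch $y=e^{-1/x}$, so $\phi$ is not definable in any polynomially bounded o-minimal structure. Corollary 3.1(ii) nevertheless gives a Hölderian error bound for $\phi$.

Finally, the condition on the distribution cannot be dropped, even for a very simple integrand.

**Example 5.3 (Gaussian noise).** Let $\xi$ be standard normal and $\mathcal C=[0,1]^n$. With the convention $x_{n+1}=0$, put

$$F_i(x,\xi)=(x_i\xi-1)_+-x_{i+1},\qquad i=1,\dots,n.$$

The function $G(t)=\mathbb E(t\xi-1)_+$ is continuous, increasing and positive for $t>0$. Backward induction on $i$ shows that $S=\{0\}$. Also $2G(t)\le e^{-1/t}$ for small $t>0$.

Let $G_N$ be the sample version of $G$. With probability tending to one,

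$$G_N(1/\log N)=0,\qquad \sup_{[0,1]}|G_N-G|\le N^{-1/3}.$$

Set $x_n=1/\log N$, and successively choose $x_i$ with $G_N(x_i)=x_{i+1}$. For large $N$ these points exist by the intermediate value theorem, and they tend to zero. Inductively, $x_{i+1}\ge1/\log N$, and so

$$e^{-1/x_i}\ge2G(x_i)\ge x_{i+1}.$$

We obtain an exact SAA solution with $x_1\ge1/\log_nN$, where $\log_n$ is the $n$-fold iterated logarithm. Its true residual is at most $\sqrt n\,N^{-1/3}$. Hence no Hölderian error bound holds.

## 6. Summary

For solvable SVIPs with semialgebraic data and a continuous expected mapping, a Hölderian error bound need not be assumed. It always holds, with an exponent controlled by the dimensions and the algebraic complexity. The underlying inequality applies to all continuous power-constructible functions on closed subanalytic sets, although the gradient inequality can fail for them.

On a compact feasible set with a square integrable envelope, the best error bound can be estimated from the sample. This gives asymptotic confidence balls without knowledge of the error bound constants. Finding an explicit value for the uniform exponent remains open.
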